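\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Data Model}

\begin{document}
\title{Sharp Thresholds for Sparse Approximation of\\ Sparsely Corrupted Low Rank Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $N\times n$ matrix $A=B+S$, where $B$ has rank $r$ and $S$ is element-wise sparse with density $\rho$. Rahmani and Atia proved that an $\ell_1$-norm regression of one column of $A$ on the others can cancel $B$ exactly. Their condition needs rows of $S$ that are entirely zero, which confines a random support to $\rho=O(\log N/n)$. We determine when the cancellation occurs. For a random row space, Bernoulli--Gaussian corruption and polynomially separated dimensions, we find the sharp threshold in $\rho$ of their program, including a phase in which it succeeds although every row is corrupted. We also find the sharp threshold under the best $\ell_1$-norm regularization. It is of order $\log N/r$, a gain of order $n/r$. Finally, we show that randomized weights tolerate an adversarial corruption of a fraction of order $1/r$ of every column, and identify all outlying columns even when these far outnumber the inliers.
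\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) summarizes data by a low-dimensional subspace, and a few gross errors are enough to spoil it. Such errors may strike individual entries or replace whole data points. This paper analyzes a linear program designed for data that suffer from both.

\subsection{Matrix decomposition and outlier detection}
When only entries are corrupted, an incoherent low rank matrix can be recovered by convex decomposition \cite{chandra,candes}, even from a constant fraction of randomly placed errors. When only columns are corrupted, one can use a column-sparse decomposition \cite{xu}, or test whether each column is a cheap combination of the others \cite{solt}. The latter test withstands a large majority of random outliers, but its guarantee assumes that the inliers are intact.

\subsection{Sparse approximation}
Rahmani and Atia \cite{RA} treated the two kinds of corruption together. Let $A=B+S\in\mathbb R^{N\times n}$ contain the inliers, with $B$ of rank $r$ and $S$ sparse. To represent column $i$, one solves
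\begin{equation}\label{eq:P}
\min_z\ F(z)=\|Az\|_1+\sum_j\lambda_j|z_j|\quad\text{s.t.}\quad z_i=1 ,
\end{equation}
with weights $\lambda_j\ge0$, in the hope that $Bz=0$. The main theorem of \cite{RA} (Theorem 2 there) gives a sufficient condition for this when all the weights are zero. The condition draws its strength from the rows of $S$ that vanish in all $n$ columns. If entries are corrupted independently with probability $\rho$, such rows disappear once $\rho>(1+\epsilon)\log N/n$. The algorithm of \cite{RA} uses equal positive weights and runs in the presence of outliers, and neither feature is covered by that theorem.

The regularized program also appears in sparse subspace clustering \cite{EV}, where its analysis for corrupted data was left open. Analyses of noisy or incomplete data \cite{WX,CJW,TV} use a squared loss and show that the selected columns come from the right subspace, which is a different conclusion from $Bz=0$. The exact error correction results of \cite{WM,Li,KP} assume that the regressors are uncorrupted. To our knowledge, \cite{RA} has remained the best guarantee of exact cancellation for \eqref{eq:P}, and no converse was known.

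\subsection{Notation}
The $k$-th row and $j$-th column of $S$ are $s_k$ and $s^j$, and likewise for other matrices. The row space and null space of $B$ are $\calR$ and $\calN$. The orthogonal projection onto $\calR$ is $\Pi$, and $\ell_j=\|\Pi e_j\|^2$, where $\|\cdot\|$ is the Euclidean norm. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. For a set $J$ of columns,
\[
Z(J)=\{k: S_{kj}=0\text{ for all }j\in J\}
\]
is the set of rows that are clean on $J$. The letters $c,C$ denote positive constants that may change between occurrences, and ``whp'' means with probability tending to one as $N\to\infty$.

\subsection{Data model}
We retain the assumption of \cite{RA} on the low rank component.

\begin{assumption}\label{as}
$B=UR^T$, where the columns of $R$ are an orthonormal basis of $\calR$ and the rows of $U$ are independent and uniform on the unit sphere of $\mathbb R^r$.
\end{assumption}

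A sharp threshold also requires a distribution for $\calR$ and $S$. We take the random row space and Bernoulli support discussed in \cite{RA}, with Gaussian amplitudes.

\begin{model}\label{dm}
Assumption \ref{as} holds, together with the following.\\
1. $\calR$ is the range of an $n\times r$ standard Gaussian matrix $G$, and $R$ is a function of $G$.\\
2. The entries of $S$ are independent. Each is $N(0,\kappa^2/n)$ with probability $\rho$ and zero otherwise.\\
3. $U$, $G$ and $S$ are independent.\\
4. $\min\{r,\ n/r,\ N/n\}\ge N^a$ for a fixed $a>0$.
\end{model}

The entries of $B$ have mean square $1/n$, so $\kappa>0$ is the relative size of an error. All of $r,n,\rho,\kappa$ may vary with $N$.

\subsection{Summary of contributions}
\begin{itemize}
\item We find the sharp threshold in $\rho$ for the program analyzed in \cite{RA}. Clean rows turn out not to be necessary.
\item We find the sharp threshold for the best choice of weights. It is governed by $r$ instead of $n$, and equal weights attain it.
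\item We prove a finite sample guarantee for adversarial corruption and a fixed row space, with exact identification of outlying columns.
\end{itemize}
All the positive results follow from a deterministic theorem that contains the main theorem of \cite{RA}. The negative results concern the program \eqref{eq:P}, and are not limits for other decomposition methods.

\subsection{Paper organization}
Section \ref{sec:thr} states the two thresholds, and Section \ref{sec:out} treats outliers. The appendix presents the deterministic theorem and all proofs.

\section{Thresholds for sparse approximation}\label{sec:thr}
We first make success and failure precise. The target column $i$ is fixed throughout this section.

\begin{definition}
The program \eqref{eq:P} is \emph{exact} if all its minimizers lie in $\calN$. It \emph{fails} if none does. The \emph{oracle problem} is \eqref{eq:P} with the added constraint $z\in\calN$.
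\end{definition}

An exact program has the same minimizers as the oracle problem. Both thresholds involve the quantity
\begin{equation}\label{eq:Gamma}
\Gamma(d)=\min\Big\{\sqrt{\frac Nr},\ \frac{d}{\kappa\sqrt r}\Big\},\qquad\text{so that}\qquad
\frac{N}{\Gamma(d)}=\sqrt r\,\max\Big\{\sqrt N,\frac{\kappa N}{d}\Big\}.
\end{equation}

\subsection{The unregularized program}

\begin{theorem}\label{thm:plain}
Suppose Data Model \ref{dm} holds, $\Gamma(n)\ge N^a$, and all weights are zero. Fix $\epsilon\in(0,1)$ and define
\[
\rho_0=\frac1n\max\Big\{2\log\frac nr,\ \log\Gamma(n)\Big\}.
\]
If $\rho\le(1-\epsilon)\rho_0$, then \eqref{eq:P} is exact whp. If $\rho\ge(1+\epsilon)\rho_0$, then it fails whp. In addition, if
\begin{equation}\label{eq:phase}
1\le\rho n\le2(1-\epsilon)\log(n/r),
\end{equation}
then whp every minimizer satisfies $\|Az\|_0=o(N)$.
\end{theorem}

\begin{remark}
The condition of \cite{RA}, recalled in \eqref{eq:RA} below, is violated whp throughout the range \eqref{eq:phase}. Averaged over directions, it requires more than twice as many clean rows as corrupted rows with zero residual. In this range the first number is at most $(1/e+o(1))N$ and the second is at least $(1-1/e-o(1))N$. If $n/r$ is polynomially larger than $\sqrt N$, the range includes densities at which there is no clean row at all.
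\end{remark}

The term $2\log(n/r)$ has a simple heuristic explanation. Up to a common factor, a representation that uses few columns collects corruption $\rho\sqrt{r/(2\log(n/r))}$, while one spread over all columns collects $\sqrt{\rho r/n}$. For $\rho n<2\log(n/r)$ the first is cheaper, so the corruption itself promotes a sparse $z$.

\subsection{The regularized program}

\begin{theorem}\label{thm:reg}
Suppose Data Model \ref{dm} holds and $\Gamma(r)\ge N^a$. Fix $\epsilon\in(0,1)$ and define
\[
\rho_1=\frac{\log\Gamma(r)}{r}=\frac1{2r}\log\min\Big\{\frac Nr,\frac r{\kappa^2}\Big\}.
\]
If $\rho\le(1-\epsilon)\rho_1$, then \eqref{eq:P} is exact whp when all the weights equal
\begin{equation}\label{eq:lam}
\lambda=e^{\sqrt{\log N}}\ \frac{\kappa N\log N}{r\sqrt n}.
\end{equation}
If $\rho\ge(1+\epsilon)\rho_1$, then \eqref{eq:P} fails whp for any choice of weights, even a choice that is a function of $S$ and $\calR$.
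\end{theorem}

\begin{remark}
Take $r=N^{0.1}$, $n=N^{0.9}$ and $\kappa=1$. Clean rows, and with them the guarantee of \cite{RA}, vanish beyond $\rho\approx N^{-0.9}\log N$. The unregularized program is exact up to $1.6\,N^{-0.9}\log N$, and the regularized program up to $0.05\,N^{-0.1}\log N$.
\end{remark}

\section{Outlier detection with randomized weights}\label{sec:out}
Now let the data matrix $D$ consist of the $n$ columns of $A$ and $K$ outlying columns $o^j$, in unknown positions. We drop Data Model \ref{dm}, so that $S$ need not be random and $n$ may exceed $N$. Algorithm 1 makes two changes to the detection step of \cite{RA}: the weights are perturbed at random, and the sparsity test has no tuning parameter.

\begin{algorithm}
\caption{Sparse Approximation with Randomized Weights}
\textbf{Input:} $D\in\mathbb R^{N\times(n+K)}$, $\lambda>0$, and $p\in(0,1/5)$.\\
\textbf{1. Weights.} Put $H=2\log((n+K)/p)$. Draw independent exponential variables $E_j$ of mean one and set $\lambda_j=\lambda\max\{1/2,\,1-E_j/H\}$.\\
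\textbf{2. Representation.} For each column $i$, find a minimizer $z^{(i)}$ of \eqref{eq:P} with $D$ in place of $A$.\\
\textbf{Output:} Column $i$ is an inlier if $\|Dz^{(i)}\|_0+\|z^{(i)}\|_0\le N$, and an outlier otherwise.
\end{algorithm}

\begin{theorem}\label{thm:adv}
There are absolute constants $c,C$ for which the following holds. Let $B$ follow Assumption \ref{as} with a fixed row space satisfying $\max_j\ell_j\le1/2$. Let $S$ have at most $\rho N$ non-zero entries in each column; it may depend on $B$ and on the weights. Let the outliers have fixed positive norms and independent uniform directions, independent of $B$, $S$ and the weights jointly. Suppose that $N\ge C(r+H)$, $\rho\le c/(r+H)$, and
\begin{equation}\label{eq:range}
\max\Big\{600H^2\max_j\|s^j\|_1,\ \ 4\sqrt H\max_j\|o^j\|\Big\}\le\lambda\le\frac{N}{8\sqrt{rn}} .
\end{equation}
Then, with probability at least $1-5p$, Algorithm 1 classifies every column correctly. On the same event, for every inlier, each minimizer vanishes on the outliers, cancels $B$ exactly, and has at most $2r+H+2$ non-zero entries.
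\end{theorem}

\begin{remark}
Suppose the entries of $S$ are bounded by $\kappa/\sqrt n$ and the outliers have norm $\sqrt{N/n}$, the root mean square norm of the columns of $B$. With $\lambda=N/(8\sqrt{rn})$, the hypotheses hold if
\[
N\ge CrH\qquad\text{and}\qquad \rho\le c\min\Big\{\frac1{r+H},\ \frac1{\kappa\sqrt r\,H^2}\Big\}.
\]
The numbers of inliers and outliers enter only through the logarithm $H$. For $r\ge(1+\kappa^2)H^4$, an adversary may corrupt a fraction $c/r$ of every column. By contrast, corrupting $\lceil N/n\rceil$ entries per column can remove all the clean rows that \cite{RA} needs. By Theorem \ref{thm:reg}, the order $1/r$ cannot in general be improved by more than a factor $\log N$.
\end{remark}

\noindent\emph{Insight for the method:} A column whose dual constraint has enough slack cannot enter the solution, and its corruption is harmless. Hence a row only needs to be clean on the columns whose constraints are nearly tight. The relevant dual vector has $r$ degrees of freedom, and the random weights keep the number of nearly tight constraints at $O(r+H)$.

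\section{Appendix}
We begin with the null space learning problem of \cite{RA}, in which the constraint of \eqref{eq:P} is replaced by $v^Tz=1$ for some $v\notin\calR$. Let $\mu$ be the value of the corresponding oracle problem. Since $Az=Sz$ on $\calN$, linear programming duality provides $y\in[-1,1]^N$ and $w\in\calR$ such that $q=\mu v+w$ satisfies
\begin{equation}\label{eq:dual}
|q_j-y^Ts^j|\le\lambda_j\quad\text{for all }j .
\end{equation}
We call $(y,w)$ a dual pair, and always choose it as a function of $S$, $\calR$ and the weights.

\begin{theorem}\label{thm:det}
Take a dual pair and any set $J$ of columns, and put $Z=Z(J)$ and $\bar y=y_{Z^c}$. For a feasible $z$, write $\delta=\Pi z$, $x=z_{J^c}$ and $h=B\delta+Sx$. Then
\begin{equation}\label{eq:master}
F(z)-\mu\ \ge\ \|h_Z\|_1+\bar y^Th+w^T\delta+\sum_{j\notin J}(\lambda_j|x_j|-q_jx_j).
\end{equation}
In particular, every minimizer lies in $\calN$ and is supported on $J$ if
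\begin{align}
|q_j|+\|s^j\|_1&<\lambda_j&&\text{for all }j\notin J,\label{eq:c1}\\
|(w+B^T\bar y)^T\delta|&<\|(B\delta)_Z\|_1&&\text{for all unit }\delta\in\calR.\label{eq:c2}
\end{align}
\end{theorem}

Three comments are in order.

\smallbreak\noindent\emph{1. The theorem contains Theorem 2 of \cite{RA}.} Take zero weights and let $J$ contain all columns. Let $z_o$ solve the oracle problem, and put $I=\{k\notin Z:s_k^Tz_o=0\}$, $\alpha=\sum_k\sgn(s_k^Tz_o)a_k$ and $M=\|\alpha\|+\sum_{k\in I}\|s_k\|$. The hypotheses of \cite{RA} say that, for all unit $\delta\in\calR$,
\begin{equation}\label{eq:RA}
\tfrac12\|(B\delta)_Z\|_1>M+\|(B\delta)_I\|_1,\qquad
\tfrac12\|(B\delta)_Z\|_1>M\frac{\|\Pi v\|}{\|v-\Pi v\|}.
\end{equation}
Here $w+B^T\bar y=A^T\bar y-\mu v$, and complementary slackness gives $A^T\bar y=\alpha+\sum_{k\in I}y_k(s_k+b_k)$. Projecting onto $\calN$ yields $\mu\|v-\Pi v\|\le M$. Adding the two inequalities in \eqref{eq:RA} now gives \eqref{eq:c2}.

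\smallbreak\noindent\emph{2. The size of the errors matters through $w$.} From now on $v=e_i$. Then \eqref{eq:dual} gives $|w_j|\le\lambda_j+\|s^j\|_1$ for $j\ne i$, and $w_i^2\le\ell_i\|w\|^2$ because $w\in\calR$. Thus, if $\ell_i\le1/2$,
\begin{equation}\label{eq:w}
\|w\|\le\sqrt{2n}\,\max_j(\lambda_j+\|s^j\|_1).
\end{equation}

\smallbreak\noindent\emph{3. Some restriction on this size is unavoidable.} Let $\calN$ be spanned by the all-ones vector, and let $S$ have a single non-zero entry, larger than $N$, outside column $i$. With zero weights, $e_i$ is cheaper than the oracle solution. The probabilistic Lemma 1 in the arXiv version of \cite{RA} omits the contribution of $S$ to $\alpha$ and does not exclude this example. We therefore compare with the deterministic theorem of that paper.

\subsection{Auxiliary lemmas}
The lower bound in \eqref{eq:perm} below is a form of the permeance estimate of \cite{LMTZ}, which is also used in \cite{RA}. Let $c_r=\E|U_{11}|$, so that $\sqrt{2/(\pi r)}\le c_r\le1/\sqrt r$.

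\begin{lemma}\label{lem:B}
Let Assumption \ref{as} hold with $\calR$ fixed and $r\le N$. For a fixed set $Z$ of rows and $t\ge0$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:perm}
\big|\|(B\delta)_Z\|_1-c_r|Z|\big|\le C\sqrt{|Z|}\,(1+t/\sqrt r)\quad\text{for all unit }\delta\in\calR .
\end{equation}
With probability at least $1-2e^{-N}$,
\begin{equation}\label{eq:small}
\|(B\delta)_W\|_1\le C\sqrt{|W|N/r}\,\|\delta\|\quad\text{for all sets $W$ and all }\delta\in\calR .
\end{equation}
For fixed $y$ and $w\in\calR$, with probability at least $1-8/r$,
\begin{equation}\label{eq:cheb}
\tfrac12(\|w\|^2+\|y\|^2)\le\|w+B^Ty\|^2\le\tfrac32(\|w\|^2+\|y\|^2).
\end{equation}
\end{lemma}
\begin{proof}
The centered process in \eqref{eq:perm} has increments of sub-Gaussian norm at most $C\sqrt{|Z|/r}\,\|\delta-\delta'\|$, so Dudley's tail bound \cite[Ch.~8]{Ver} gives \eqref{eq:perm}. Taking $t^2=2N$ and a union over the $2^N$ sets gives \eqref{eq:small}. The variable in \eqref{eq:cheb} has mean $\|w\|^2+\|y\|^2$ and variance at most $(4\|w\|^2\|y\|^2+2\|y\|^4)/r$. Chebyshev's inequality finishes the proof.
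\end{proof}

Under Data Model \ref{dm}, the following standard facts hold whp. Here $g_j$ is a row of $G$, $G'$ is $G$ without row $i$, and $g$ is a standard normal variable.
\begin{itemize}
\item[(F1)] The singular values of $G$ and $G'$ are $(1+o(1))\sqrt n$, and all rows have norm $(1+o(1))\sqrt r$. Any $r$ rows are linearly independent. In particular $\ell_i=(1+o(1))r/n$.
\item[(F2)] Every $z\in\calN$ satisfies $\|z\|\le C\sqrt{(\log n)/r}\,\|z\|_1$. This is Gordon's escape theorem applied to $\ker G^T$ \cite[Ch.~9]{Ver}.
\item[(F3)] For all unit $\xi$ and all $t\ge0$,
\[
\tfrac12n\Prob(|g|>t)-Cr\log n\le\#\{j\ne i:|g_j^T\xi|>t\}\le2n\Prob(|g|>t)+Cr\log n .
\]
This is the relative Vapnik--Chervonenkis inequality \cite[Thm.~5.1]{BBL} for complements of slabs, a class of dimension $O(r)$.
\item[(F4)] For a given $m$ and all $J$ with $|J|=m$, Bernstein's inequality and a union bound give
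\[
\tfrac12N(1-\rho)^m-C\log\big(N\tbinom nm\big)\le|Z(J)|\le2N(1-\rho)^m+C\log\big(N\tbinom nm\big).
\]
\end{itemize}

Next, let $\Omega$ contain each column index independently with probability $\rho$, and define
\[
\psi(x)=\rho^{-1}\E\|x_\Omega\|,\qquad\beta=\sqrt{2/\pi}\,\kappa\rho N/\sqrt n .
\]
Then $\E\|Sx\|_1=\beta\psi(x)$ and $\psi(e_j)=1$. This norm was studied by Wu and Yu \cite{WY} in dictionary learning. The proof of \eqref{eq:conc} below follows Adamczak's treatment \cite{Ada} of the program of \cite{SWW}.

\begin{lemma}\label{lem:psi}
For all vectors $u,x$ and all sets $J$,
\begin{gather}
|u^Tx|\le\sqrt{\rho\|u\|^2+\|u\|_\infty^2}\ \psi(x),\label{eq:psi1}\\
\frac{\|x\|_1}{\sqrt{1+\rho\|x\|_0}}\le\psi(x)\le\frac{\|x\|}{\sqrt\rho},\label{eq:psi2}\\
\psi(x)\ge(1-\rho|J|)\big(\|x_J\|_1+\psi(x_{J^c})\big).\label{eq:psi3}
\end{gather}
Under Data Model \ref{dm} with $\rho\ge1/n$, whp, uniformly in $x$ and $\delta\in\calR$,
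\begin{equation}\label{eq:conc}
\big|\|Sx+B\delta\|_1-\E\|Sx+B\delta\|_1\big|\le o(1)\big(\beta\psi(x)+N\|\delta\|/\sqrt r\big),
\end{equation}
where the expectation is conditional on $G$.
\end{lemma}
\begin{proof}
Put $X=\|x_\Omega\|$ and $X_j=\|x_{\Omega\setminus\{j\}}\|$. If $X>0$ and $j\in\Omega$, then $0\le X-X_j\le x_j^2/X$. Hence $\sum_{j\in\Omega}(X-X_j)\le X$. Since $X_j\le X$ is independent of the event $j\in\Omega$,
\[
\E\big[X\|u_\Omega\|^2\big]=\sum_ju_j^2\,\E\big[1_{j\in\Omega}\big(X_j+(X-X_j)\big)\big]\le(\rho\|u\|^2+\|u\|_\infty^2)\,\E X .
\]
Also $\rho|u^Tx|\le\E[X\|u_\Omega\|]\le(\E X)^{1/2}(\E[X\|u_\Omega\|^2])^{1/2}$, which proves \eqref{eq:psi1}. The choice $u=\sgn x$ and Jensen's inequality give \eqref{eq:psi2}. For \eqref{eq:psi3}, restrict the expectation to the disjoint events $\Omega\cap J=\emptyset$ and $\Omega\cap J=\{j\}$, $j\in J$.

For \eqref{eq:conc}, take the supremum of the left side over $\beta\psi(x)+N\|\delta\|/\sqrt r\le1$. Let $\omega$ be a vector of independent random signs. By symmetrization, contraction and \eqref{eq:psi2}, the expected supremum is at most
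\[
\frac{4\sqrt{1+\rho n}}{\beta}\,\E\|S^T\omega\|_\infty+\frac{4\sqrt r}{N}\,\E\|B^T\omega\| .
\]
Bernstein's inequality gives $\E\|S^T\omega\|_\infty\le C\beta\sqrt{\log n/(\rho N)}$, and $\E\|B^T\omega\|\le\sqrt N$. The bound is thus $O(\sqrt{n\log n/N})=o(1)$, and Markov's inequality applies.
\end{proof}

By (F2) and \eqref{eq:psi2}, whp
\begin{equation}\label{eq:sparsecost}
z\in\calN,\quad z_i=1,\quad\rho\|z\|_0\le2\log N\quad\Longrightarrow\quad\psi(z)\ge c\sqrt r/\log N .
\end{equation}

We now count nearly tight constraints. Given $\tau,\lambda>0$, let $m^*$ be the largest value of $\#\{j\ne i:|w_j|\ge\lambda_j-\tau\lambda\}$ over all $w\in\calR$ satisfying $|w_j|\le\lambda_j+\tau\lambda$ for every $j\ne i$. If $\max_j\|s^j\|_1\le\tau\lambda$, then for any dual pair the set
\begin{equation}\label{eq:J}
J=\{i\}\cup\{j:|w_j|\ge\lambda_j-\tau\lambda\}
\end{equation}
satisfies \eqref{eq:c1}, and $|J|\le m^*+1$. Part (a) of the next lemma combines a net with the exponential shift argument used for graph decompositions in \cite{MPX,EN}.

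\begin{lemma}\label{lem:iso}
(a) Let $\calR$ be fixed, $H\ge1$, $\lambda_j=\lambda(1-E_j/H)$ and $\tau=1/(600H^2)$. Then $\Prob(m^*>m)\le e^{-m}$ for every integer $m\ge2r$.

(b) Under Data Model \ref{dm}, let $\lambda_j=\lambda$ and $\tau=e^{-\sqrt{\log N}}$. For every fixed $\eta>0$, whp $m^*\le\lceil(1+\eta)r\rceil$.
\end{lemma}
\begin{proof}
Scale so that $\lambda=1$, and ignore coordinate $i$.

(a) The admissible vectors lie in the $\ell_\infty$ ball of radius $2$ in a space of dimension at most $r$. This ball has a fixed $\tau$-net of size at most $(5/\tau)^r$. If $m^*>m$, then for some net point $w'$ the $m+1$ largest of the numbers $|w'_j|+E_j/H$ lie within $4\tau$ of one another.

Fix $w'$. Condition on the indices of the $m$ largest numbers and on the values of the rest, whose maximum we call $s$. The $m$ largest are then independent, each conditioned to exceed $s$. By memorylessness, each has density at most $H$. Hence
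\[
\Prob(m^*>m)\le(5/\tau)^r(4\tau H)^m\le(80\tau H^2)^{m/2}\le e^{-m}.
\]

(b) Let $m=\lceil(1+\eta)r\rceil$. Let $\mathcal C_t$ be the cone of those $\xi\in\mathbb R^r$ for which at least $m+1$ entries of $G'\xi$ have modulus at least $(1-t)\|G'\xi\|_\infty$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$.

Fix $\xi\ne0$, normalized to unit length, and condition as in (a) on the moduli of the entries of $G'\xi$. Given $|g|>s$, the density of $|g|$ is at most $1+s$. The event $\xi\in\mathcal C_{4\tau}$ puts the $m$ largest moduli in $[s,s+5\tau s]$. Moreover, $\Prob(s>\log N)\le(ne^{-\log^2N/2})^m\le\tau^m$. By Fubini's theorem,
\[
\E\gamma(\mathcal C_{4\tau})\le2(10\tau\log^2N)^m .
\]

Suppose now that (F1) holds and $m^*>m$. There is $\xi_0\in\mathcal C_{2\tau}$ with $\|\xi_0\|=\sqrt r$, and (F1) gives $\|G'\xi_0\|_\infty\ge\sqrt r/2$. The symmetric convex set $Q=\{\xi:\|G'\xi\|_\infty\le\sqrt r\log N\}$ has $\gamma(Q)\ge1/2$, by (F1) and a union bound. With $t=\tau/(2\log N)$, the triangle inequality gives $\xi_0+tQ\subset\mathcal C_{4\tau}$. Symmetry of $Q$ and a change of variables yield
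\[
\gamma(\mathcal C_{4\tau})\ge e^{-r/2}\,t^r\gamma(Q)\ge\big(\tau/(8\log N)\big)^r .
\]
By Markov's inequality, this has probability at most $\exp\big(-\eta r\sqrt{\log N}+O(r\log\log N)\big)=o(1)$.
\end{proof}

The last two lemmas show that about $N/\Gamma(d)$ rows, clean on the relevant columns, are sufficient and necessary. The term $\sqrt{rN}$ in \eqref{eq:Gamma} is also the number of clean responses that appears in regression with oblivious outliers \cite{DNS}.

\begin{lemma}\label{lem:suff}
Under Data Model \ref{dm}, let either $d=n$ with zero weights, or $d=r$ with the weights \eqref{eq:lam}. If $\Gamma(d)\ge N^a$ and $\rho\le(1-\epsilon)\log\Gamma(d)/d$, then \eqref{eq:P} is exact whp.
\end{lemma}
\begin{proof}
Since $\rho\le\log N/(2d)$, Bernstein's inequality gives $\max_j\|s^j\|_1\le\kappa N\log N/(d\sqrt n)$ whp. By \eqref{eq:w}, $\|w\|\le N^{o(1)}\kappa N/d$.

If $d=n$, let $J$ contain all columns and put $m=n$. If $d=r$, take $J$ from \eqref{eq:J} with $\tau=e^{-\sqrt{\log N}}$, and put $m=\lfloor(1+\epsilon/2)r\rfloor$. In both cases \eqref{eq:c1} holds and $|J|\le m$ whp, by Lemma \ref{lem:iso}(b). For large $N$ we have $(1-\rho)^m\ge\Gamma(d)^{-1+\epsilon/2}$. The additive term in (F4) is $O(r\log N)=o(\sqrt{rN})$. Therefore
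\[
|Z|\ge\tfrac14N\Gamma(d)^{-1+\epsilon/2}\ge\tfrac14N^{a\epsilon/2}\sqrt r\max\{\sqrt N,\kappa N/d\}.
\]
The objects $Z,\bar y,w$ do not depend on $U$, so Lemma \ref{lem:B} applies conditionally on $G$ and $S$. Whp, for all unit $\delta\in\calR$,
\[
\|(B\delta)_Z\|_1\ge\frac{|Z|}{2\sqrt r}>2(\sqrt N+\|w\|)\ge\|w+B^T\bar y\| .
\]
This gives \eqref{eq:c2}.
\end{proof}

\begin{lemma}\label{lem:nec}
Under Data Model \ref{dm}, let $\rho\ge1/n$. Let the weights and an oracle solution $z$ be measurable functions of $G$ and $S$. Let $T$ be the support of $z$, $Z=Z(T)$ and $I=\{k\notin Z:s_k^Tz=0\}$.

(a) Almost surely, $|I|\le|T|-r-1$.

(b) Whp, if \eqref{eq:P} does not fail, then $|Z|\ge c\sqrt{rN}$. If in addition $\rho|T|\le2\log N$ and $\rho\ge1/d$, then $|Z|\ge cN/(\Gamma(d)\log N)$.
\end{lemma}
\begin{proof}
(a) Any $r$ rows of $G$ are almost surely independent. Hence $|T|\ge r+1$, and the space $V_T$ of vectors in $\calN$ supported on $T\setminus\{i\}$ has dimension $|T|-r-1$. We claim that the rows $s_k$, $k\in I$, are linearly independent as functionals on $V_T$.

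Fix $G$, the support of $S$, and candidate sets $T$ and $I$ with $I\cap Z(T)=\emptyset$. The vectors $z'\in\calN$ with $z'_i=1$ and support exactly $T$ form an open subset of a translate of $V_T$. Regard $(s_k^Tz')_{k\in I}$ as a function of $z'$ and of the non-zero entries of $S$. It is a submersion, since each row in $I$ has its own free entry in a column of $T$. The parametric transversality theorem \cite[Ch.~2]{GP} says that, for almost every value of these entries, zero is a regular value of the map in $z'$ alone. A finite union over the supports, $T$ and $I$ proves the claim, and (a) follows.

(b) If \eqref{eq:P} has a minimizer in $\calN$, then $z$ is a minimizer. So there is a subgradient $y$ of $\|\cdot\|_1$ at $Az=Sz$ with $(A^Ty)_j=-\lambda_j\sgn z_j$ on $T\setminus\{i\}$. Put $\bar y=y_{Z^c}$ and $w=-B^Ty$. This pair solves the linear system
\begin{equation}\label{eq:sys}
\begin{gathered}
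w\in\calR,\qquad\bar y_Z=0,\qquad\bar y_k=\sgn(s_k^Tz)\quad(k\notin Z\cup I),\\
w_j=\bar y^Ts^j+\lambda_j\sgn z_j\quad(j\in T\setminus\{i\}).
\end{gathered}
\end{equation}
The system has at most one solution. Indeed, the difference $(y',w')$ of two solutions has $y'$ supported on $I$, and $y'^TSx=w'^Tx=0$ for all $x\in V_T$. The claim gives $y'=0$. Then $w'\in\calR$ vanishes on at least $r$ coordinates, so $w'=0$.

The system does not involve $U$. Condition on $G$ and $S$. If there is no solution, the program fails. Otherwise, apply \eqref{eq:cheb} to the unique solution and \eqref{eq:perm} to $Z$, with $t=\sqrt r$. Optimality of $z$ requires $w+B^T\bar y=-B^Ty_Z$ with $\|y_Z\|_\infty\le1$, and $\|\bar y\|^2\ge N-|Z|-n$. Whp it therefore implies
\[
\sqrt N+\|w\|\le C\big(|Z|/\sqrt r+\sqrt{|Z|}\big).
\]
As $r=o(N)$, this forces $|Z|\ge r$, and so $|Z|\ge c\sqrt r(\sqrt N+\|w\|)$.

Suppose finally that $\rho|T|\le2\log N$. From $w^Tz=0$, \eqref{eq:sys}, \eqref{eq:conc} and \eqref{eq:sparsecost},
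\[
-w_i=\sum_{j\ne i}w_jz_j\ge\bar y^TS(z-e_i)\ge\|Sz\|_1-\|s^i\|_1\ge c\beta\sqrt r/\log N .
\]
Hence $\|w\|\ge|w_i|/\sqrt{\ell_i}\ge c\kappa\rho N/\log N$, and \eqref{eq:Gamma} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}
By passing to subsequences, we may treat different ranges of $\rho$ separately. All estimates below hold whp.

\smallbreak\noindent\emph{Exactness.} In view of Lemma \ref{lem:suff}, it suffices to treat the range \eqref{eq:phase}. Take a dual pair. By \eqref{eq:dual} and \eqref{eq:conc}, $|w_j|\le(1+o(1))\beta$ for $j\ne i$.

\emph{Step 1: few entries of $w$ are large.} Write $w=\sigma G\xi$ with $\sigma\ge0$ and $\|\xi\|=1$, and let $t^2=(2-\epsilon)\log(n/r)$. Then $n\Prob(|g|>t)\ge cr(n/r)^{\epsilon/2}/t$, which is of larger order than $r\log n$. By (F3), $|g_j^T\xi|>t$ for some $j\ne i$. Thus $\sigma\le(1+o(1))\beta/t$, and (F1) gives
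\begin{equation}\label{eq:wl2}
\rho\|w\|^2\le(\theta+o(1))\beta^2,\qquad\theta=\frac{2-2\epsilon}{2-\epsilon}<1 .
\end{equation}
In particular $\|w\|\le\beta\sqrt n\le2\kappa N\log N/n=o(N/\sqrt r)$, because $\Gamma(n)\ge N^a$.

Fix $\eta\in(0,1/2)$ with $\theta+\eta^2<(1-2\eta)^2$, and let $J_0=\{i\}\cup\{j:|w_j|>\eta\beta\}$. Each $j\in J_0\setminus\{i\}$ has $|g_j^T\xi|>\eta t/2$. By (F3), $|J_0|\le nN^{-b}$ for a fixed $b>0$.

\emph{Step 2: enlarging $J_0$.} We use a closure argument familiar from expander graphs. Let $\zeta=\log^{-2}N$ and
\[
\Delta(J)=\sum_{j\in J}\|s^j\|_0-|Z(J)^c| .
\]
For a fixed $J$ of size $m\le2nN^{-b}$, this is a sum of $N$ independent copies of $(X-1)_+$, with $X$ binomial$(m,\rho)$. We have $\E e^{(X-1)_+}\le1+C(\rho m)^2$, $\rho m=o(\zeta)$ and $\rho N\ge N^a$. Therefore
\[
\Prob\big(\Delta(J)>\zeta\rho Nm\big)\le\exp(CN\rho^2m^2-\zeta\rho Nm)\le n^{-2m}.
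\]
So $\Delta(J)\le\zeta\rho N|J|$ for all such sets simultaneously.

Starting from $J=J_0$, repeatedly add a column that has more than $2\zeta\rho N$ non-zero entries in the rows $Z(J)^c$. Each addition raises $\Delta$ by more than $2\zeta\rho N$. After $|J_0|$ additions the preceding bound would be violated, so the process stops with $|J|<2|J_0|$.

Put $W=Z(J)^c$. Every column of $S$ has at most $2\rho N$ non-zero entries, so $|W|=o(N)$. Every entry is at most $C\kappa\sqrt{\log N/n}$ in modulus. By \eqref{eq:psi2} and \eqref{eq:small}, all $x$ vanishing on $J$ and all $\delta\in\calR$ satisfy
\[
\|(Sx)_W\|_1\le C\zeta\beta\sqrt{\log N}\,\|x\|_1\le o(1)\beta\psi(x),\qquad\|(B\delta)_W\|_1\le o(1)N\|\delta\|/\sqrt r .
\]

\emph{Step 3: applying Theorem \ref{thm:det}.} With this $J$, \eqref{eq:master} gives
\[
F(z)-\mu\ge\|h\|_1-2\|h_W\|_1-\|w\|\|\delta\|-w_{J^c}^Tx .
\]
By \eqref{eq:psi1} and \eqref{eq:wl2}, $w_{J^c}^Tx\le(1-2\eta)\beta\psi(x)$. Since $S$ and $B$ are independent and centered, Jensen's inequality gives, for each fixed $x$ and $\delta$,
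\[
\E\|Sx+B\delta\|_1\ge\max\{\beta\psi(x),\,c_rN\|\delta\|\}\ge(1-\eta)\beta\psi(x)+\eta c_rN\|\delta\| .
\]
Together with \eqref{eq:conc} and Steps 1 and 2, this shows that every feasible $z$ satisfies
\[
F(z)-\mu\ge(\eta-o(1))\big(\beta\psi(x)+c_rN\|\delta\|\big).
\]
Thus every minimizer has $\delta=0$ and $x=0$. Its residual is supported on $W$.

\smallbreak\noindent\emph{Failure.} Let $\rho\ge(1+\epsilon)\rho_0$. By \eqref{eq:conc}, $S$ is injective, so the oracle solutions form a polytope. Choose a vertex $z$ as a function of $G$ and $S$, and define $T,Z,I$ as in Lemma \ref{lem:nec}.

\emph{Step 1: two consequences of optimality.} The vector $Sz$ has at least $n-r-1$ zero entries. Otherwise some non-zero $x\in\calN$ with $x_i=0$ would preserve all of them. The cost would be locally linear along $x$, hence locally constant, and $z$ would not be a vertex. So $|Z|+|I|\ge n-r-1$, and Lemma \ref{lem:nec}(a) gives
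\begin{equation}\label{eq:vertex}
|Z|\ge n-|T| .
\end{equation}
The vector $z'=(e_i-\Pi e_i)/(1-\ell_i)$ is feasible for the oracle problem, and $\|z'-e_i\|^2=\ell_i/(1-\ell_i)$. Comparing $z$ with $z'$ by means of \eqref{eq:conc}, \eqref{eq:psi2} and (F1), we obtain
\begin{equation}\label{eq:dense}
\psi(z)\le(1+o(1))\big(1+\sqrt{r/(\rho n)}\big).
\end{equation}

\emph{Step 2: for every fixed $\eta\in(0,1)$, $|T|>(1-\eta)n$.} First let $\rho n\ge\log^3N$. Then \eqref{eq:sparsecost} and \eqref{eq:dense} force $\rho|T|>2\log N$. Apply (F4) to a subset of $T$ of size $\lceil\log N/\rho\rceil$. It gives $|Z|=O(\log^2N/\rho)=o(n)$, and \eqref{eq:vertex} proves the assertion.

Now let $\rho n<\log^3N$, and suppose that $|T|\le(1-\eta)n$. The numbers $f_j=g_j^Tg_i/\|g_i\|$, $j\ne i$, are independent standard normal variables, and $G^Tz=0$ gives
\begin{equation}\label{eq:split}
\|g_i\|=-\sum_{j\ne i}f_jz_j .
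\end{equation}
Let $t^2=(2+\epsilon)\log(n/r)$ and $J=\{j\ne i:|f_j|>(\rho n)^{1/4}\}$. Since $\rho\,\E|J|\le\rho ne^{-\sqrt{\rho n}/2}\to0$, we have $\rho|J|=o(1)$. Split the sum in \eqref{eq:split} into three parts.
\begin{itemize}
\item Consider the terms with $|f_j|>t$. The sum of $f_j^2$ over them has mean at most $(t^2+2)r(n/r)^{-\epsilon/2}$, so it is $o(r/\log n)$. By Cauchy--Schwarz, (F2) and \eqref{eq:psi2}, these terms contribute at most $o(1)\|z\|_1\le o(1)\sqrt{\rho n}\,\psi(z)$.
\item The other terms with $j\in J$ contribute at most $t\|z_J\|_1$, and $t^2\le\frac{2+\epsilon}{2+2\epsilon}\,\rho n$.
\item By the law of large numbers, $\sum_jf_j^2=(1+o(1))n$ and at most $\eta n/2$ indices have $|f_j|<\eta/2$. Hence $\sum_{j\in T\setminus\{i\}}f_j^2\le(1-\eta^3/9)n$. By \eqref{eq:psi1}, the remaining terms contribute at most $\big((1-\eta^3/9)\rho n+\sqrt{\rho n}\big)^{1/2}\psi(z_{J^c})$.
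\end{itemize}
Adding these bounds and using \eqref{eq:psi3} and (F1), we get $\sqrt r\le\theta'\sqrt{\rho n}\,\psi(z)$ for a fixed $\theta'<1$. This contradicts \eqref{eq:dense}, because $r/(\rho n)\to\infty$.

\emph{Step 3: few rows are clean on $T$.} Call a row of $S$ light if it has at most $\eta'\rho n$ non-zero entries, and heavy otherwise. By the Chernoff bound, for a small fixed $\eta'>0$ a row is light with probability at most $e^{-\rho n/(1+\epsilon/2)}$. By Markov's inequality, there are at most $Ne^{-\rho n/(1+\epsilon/2)}\log N$ light rows.

Since $\rho n\ge a\log N$, we can fix $\eta>0$ with $\eta^{\eta'\rho n}\le N^{-4}$. Consider a set of $s$ columns, $1\le s\le\eta n$. Given its size, the support of a row is uniform. So a row is heavy and supported in this set with probability at most $N^{-4}$. The probability that some set of $s$ columns supports at least $s/2$ heavy rows is therefore at most $n^sN^{-3\lceil s/2\rceil}\le N^{-s/2}$. The sum over $s$ tends to zero.

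Apply this to the complement of $T$, as Step 2 permits. By \eqref{eq:vertex}, at most half of the rows in $Z$ are heavy. Thus
\[
|Z|\le2Ne^{-\rho n/(1+\epsilon/2)}\log N .
\]
If $\rho n>2\log N$, the right side tends to zero. Otherwise $\rho|T|\le2\log N$, and the right side is $o\big(N/(\Gamma(n)\log N)\big)$ because $\rho n\ge(1+\epsilon)\log\Gamma(n)$. In both cases the program fails, by Lemma \ref{lem:nec}(b). \qed

\subsection{Proof of Theorem \ref{thm:reg}}
Exactness is Lemma \ref{lem:suff} with $d=r$. Let $\rho\ge(1+\epsilon)\rho_1$, so that $\rho\ge a\log N/r$. Choose an oracle solution and define $T,Z$ as in Lemma \ref{lem:nec}.

If $\rho|T|>2\log N$, apply (F4) to a subset of $T$ of size $\lceil\log N/\rho\rceil=O(r)$. It gives $|Z|=O(r\log N)=o(\sqrt{rN})$. If $\rho|T|\le2\log N$, apply (F4) to a subset of $T$ of size $r$. It gives
\[
|Z|\le2N\Gamma(r)^{-1-\epsilon}+Cr\log N=o\Big(\frac{N}{\Gamma(r)\log N}\Big),
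\]
where we used $N/\Gamma(r)\ge\sqrt{rN}$. In both cases Lemma \ref{lem:nec}(b) shows that the program fails whp. These bounds are uniform over the rule that chooses the weights, so they also cover rules that use independent randomness. \qed

\subsection{Proof of Theorem \ref{thm:adv}}
\emph{The inliers alone.} Let $m=2r+\lceil H\rceil$ and $\tau=1/(600H^2)$. Each of the following events has probability at least $1-p$:
\begin{itemize}
\item all $E_j\le H/2$, so that no weight is truncated;
\item $m^*\le m$ for every inlier $i$, with the untruncated weights of Lemma \ref{lem:iso}(a);
\item \eqref{eq:perm} holds for the set of all rows, with $t^2=H$;
\item \eqref{eq:small} holds.
\end{itemize}
Assume all four. Fix an inlier $i$ and consider \eqref{eq:P} for the matrix $A$. By \eqref{eq:range}, the set $J$ in \eqref{eq:J} satisfies \eqref{eq:c1} and $|J|\le m+1$. The set $W=Z(J)^c$ has at most $\rho N(m+1)$ elements. For suitable constants in the theorem, every unit $\delta\in\calR$ satisfies
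\[
\|(B\delta)_Z\|_1-|\bar y^TB\delta|\ge\|B\delta\|_1-2\|(B\delta)_W\|_1\ge\frac N{2\sqrt r}.
\]
By \eqref{eq:w} and \eqref{eq:range}, $\|w\|\le2\sqrt{2n}\,\lambda<N/(2\sqrt r)$. Hence \eqref{eq:c2} holds, and all minimizers lie in $\calN$ and are supported on $J$. The four events do not involve $S$, which is why $S$ may be adversarial.

\emph{Adding the outliers.} Let $\mu$ be the value of the program for $A$. By duality there is $y^*\in[-1,1]^N$, a function of $A$ and the weights, with $y^{*T}Az+\sum_j\lambda_j|z_j|\ge\mu$ for all feasible $z$. A feasible vector for $D$ that puts coefficients $u_j$ on the outliers therefore costs at least
\[
\mu+\sum_{j\text{ outlier}}\big(\lambda_j-|y^{*T}o^j|\big)|u_j| .
\]
The outliers are independent of $y^*$, and $\|y^*\|\le\sqrt N$. The spherical cap bound gives $\Prob\big(|y^{*T}o^j|\ge2\sqrt H\|o^j\|\big)\le2e^{-2H}$. Take a union over the $nK$ pairs $(i,j)$. With probability at least $1-p$, all pairs satisfy $|y^{*T}o^j|<\lambda/2\le\lambda_j$. Then every minimizer has $u=0$, and
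\[
\|Dz^{(i)}\|_0+\|z^{(i)}\|_0\le(\rho N+1)(m+1)\le N .
\]
So every inlier is accepted.

\emph{Rejecting the outliers.} Suppose an outlier $i$ is accepted with a vector of support $T$. The residual vanishes on some set of $|T|$ rows. On these rows, $o^i$ is a combination of the other $|T|-1$ columns in $T$. For fixed sets of rows and columns, this confines $o^i$ to a proper subspace that is independent of $o^i$, an event of probability zero. There are finitely many such sets, so almost surely no outlier is accepted. \qed

\subsection{Proof of Theorem \ref{thm:det}}
We have $Az=h+Sz_J$, and $Sz_J$ vanishes on $Z$. Since $\|y\|_\infty\le1$,
\[
\|Az\|_1\ge\|h_Z\|_1+\bar y^T(h+Sz_J)=\|h_Z\|_1+\bar y^Th+y^TSz_J .
\]
By \eqref{eq:dual} and $v^Tz=1$,
\[
y^TSz_J+\sum_{j\in J}\lambda_j|z_j|\ge q^Tz_J=\mu+w^T\delta-q^Tx .
\]
These two inequalities give \eqref{eq:master}. Next, $\|h_Z\|_1+\bar y^TSx\ge\|(B\delta)_Z\|_1-\|Sx\|_1$, so
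\[
F(z)-\mu\ge\|(B\delta)_Z\|_1+(w+B^T\bar y)^T\delta+\sum_{j\notin J}\big(\lambda_j-|q_j|-\|s^j\|_1\big)|x_j| .
\]
Under \eqref{eq:c1} and \eqref{eq:c2}, the right side is positive unless $\delta=0$ and $x=0$. Every minimizer has $F(z)\le\mu$, and the theorem follows. \qed

\end{document}
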